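# Multi-Agent Inexact Consensus ADMM: A Convergence Proof via Two Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chang, Hong and Wang proved that their inexact consensus ADMM converges for composite convex problems, and that it converges linearly for smooth strongly convex ones. We give a short, self-contained proof of both statements. The primal and dual updates are written with the new iterates on the left, squared, and added. The cross terms reduce to one nonnegative term, and the decrease that remains measures the optimality residuals. This one inequality yields both global convergence and the linear rate, for the original parameter range and error measure. A third square proves the companion theorem for the inexact dual consensus ADMM.

## I. Introduction

Suppose that $N$ agents, each communicating only with its neighbors, must jointly solve

$$
\textsf{(P1)}\qquad \min_{y\in\mathbb R^K}\ \sum_{i=1}^N\phi_i(y),\qquad \phi_i(y)=f_i(A_iy)+g_i(y).
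$$

The smooth loss $f_i$, the data matrix $A_i\in\mathbb R^{m\times K}$ and the non-smooth term $g_i$ are private to agent $i$. In a related problem, the agents hold separate variables tied by a linear constraint:

$$
\textsf{(P2)}\qquad \min_{x_1,\dots,x_N\in\mathbb R^K}\ \sum_{i=1}^N\phi_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^N E_ix_i=q .
$$

The consensus form of the alternating direction method of multipliers (ADMM) [2], [3] asks every agent to solve a subproblem in each round. Chang, Hong and Wang [1] replaced that subproblem with one proximal gradient step. This gave the inexact consensus ADMM (IC-ADMM) for (P1) and the inexact dual consensus ADMM (IDC-ADMM) for (P2). Their main result [1, Theorem 1] establishes global and linear convergence of IC-ADMM. The smooth case was also analyzed in [4].

Later work shortened the two halves of this result separately. For global convergence, linearized ADMM was identified in [5] with the primal-dual splitting of Condat and Vũ [6], [7]. The work is then done by the theory of averaged operators, and a linear rate needs a further argument.

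For the linear rate, the shortest proofs we know are those of Alghunaim and Sayed [8] and Alghunaim, Ryu, Yuan and Sayed [9], who square and add the error recursions. In [10], the iteration is instead factored into four operators that are estimated one at a time. These three analyses use a single primal step size and allow at most a non-smooth term shared by all agents. In IC-ADMM, both vary from agent to agent. For smooth problems, Li and Yan [11] obtain a larger step-size range for EXTRA by a longer argument.

Our aim is to obtain the whole theorem from one calculation. The idea of squaring and adding is taken from [8], [9]. In the smooth case, the square that we retain also appears in the proof of [11, Theorem 4.1], where it is completed after a three-point expansion. In operator language, our calculation is a form of the firm nonexpansiveness behind the proximal method of multipliers [12]. The range-space argument for the multiplier is from [3], and the limit argument is the classical one for Fejér monotone sequences [13, Ch. 5]. Our contribution is an arrangement of these ideas that needs no intermediate machinery.

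- For (P1), we prove both parts of [1, Theorem 1] from one inequality with no free parameters. We invoke no convergence theorem. The only facts about subdifferentials used in the convergence argument are monotonicity and closedness of the graph.
- For (P2), we prove both parts of [1, Theorem 3] in the same way.

Section II fixes the model. Sections III and IV treat IC-ADMM and IDC-ADMM, and Section V concludes. The proofs are in the appendices.

**Notations:** $\|\cdot\|$ is the Euclidean or spectral norm, and $\|z\|_H^2\triangleq z^THz$ for $H\succeq0$. From now on, an iterate without an agent index stacks the agents' vectors. An $N\times N$ matrix acts on such a stack blockwise, so the factor $\otimes I$ is omitted. We write $\mathrm{prox}_{h}^{\gamma}[a]\triangleq\arg\min_z\{h(z)+\frac\gamma2\|z-a\|^2\}$. For proper closed convex $h$, this is the unique $z$ with $\gamma(a-z)\in\partial h(z)$.

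## II. Network Model and Assumptions

The agents are the $N\ge2$ nodes of an undirected graph $\mathcal G$ with neighbor sets $\mathcal N_i$, adjacency matrix $W$ and degree matrix $D$. Let $B$ be the incidence map

$$
(By)_{ij}\triangleq y_i-y_j,\qquad j\in\mathcal N_i,\quad i=1,\dots,N .
$$

Each edge occurs twice, so $B^TB=2(D-W)$. Also $D+W\succeq0$, because its quadratic form is the sum of $\|y_i+y_j\|^2$ over the edges. Put

$$
F(y)\triangleq\sum_i f_i(A_iy_i),\qquad g(y)\triangleq\sum_i g_i(y_i).
$$

**Assumption 1.** Any two agents are joined by a path in $\mathcal G$.

Thus (P1) amounts to minimizing $F+g$ subject to $By=0$. We call $(y^\star,u^\star)$ a Karush–Kuhn–Tucker (KKT) pair if

$$
-\nabla F(y^\star)-B^Tu^\star\in\partial g(y^\star),\qquad By^\star=0. \tag{1}
$$

All blocks of $y^\star$ are then equal. The blocks of $B^Tu^\star$ sum to zero, so summing the inclusion over the agents shows that the common block minimizes (P1).

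**Assumption 2.** Each $g_i$ is proper, closed and convex. In addition:

(a) For (P1), a KKT pair exists.

(b) For (P2), the primal and dual optimal values are attained and equal.

**Assumption 3.** Each $f_i$ is differentiable, and there are $\sigma_i,L_i>0$ such that, for all $a,b\in\mathbb R^m$,

$$
\langle\nabla f_i(a)-\nabla f_i(b),a-b\rangle\ge\sigma_i^2\|a-b\|^2,\qquad
\|\nabla f_i(a)-\nabla f_i(b)\|\le L_i\|a-b\| .
$$

These are the hypotheses used in [1]. In particular, Theorem 1 there posits an optimal primal-dual pair, and its proof starts from (1) and uses the convexity of $g_i$.

## III. Distributed Consensus ADMM

### A. Review of IC-ADMM

Let $c>0$, $\beta_i>0$ and $\gamma_i\triangleq\beta_i+2c|\mathcal N_i|$. Starting from any $y^0$ and from $p^0=0$, agent $i$ computes, for $k\ge1$,

$$
\begin{aligned}
p_i^k&=p_i^{k-1}+c\sum_{j\in\mathcal N_i}(y_i^{k-1}-y_j^{k-1}),\\
y_i^k&=\mathrm{prox}_{g_i}^{\gamma_i}\Big[\tfrac1{\gamma_i}\Big(\beta_iy_i^{k-1}-A_i^T\nabla f_i(A_iy_i^{k-1})-p_i^k+c\sum_{j\in\mathcal N_i}(y_i^{k-1}+y_j^{k-1})\Big)\Big].
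\end{aligned}\tag{2}
$$

The edge multipliers of [1] satisfy $u^k=u^{k-1}+\frac c2By^{k-1}$ with $B^Tu^0=0$, so $p^k=B^Tu^k$. The second family of multipliers in [1] equals $-u^k$ and can be ignored.

Define

$$
D_\beta\triangleq\mathrm{diag}\{\beta_i\},\qquad G\triangleq D_\beta+c(D+W)\succ0 .
$$

The proximal step in (2) says that, for some $s^k\in\partial g(y^k)$,

$$
\big(G+c(D-W)\big)y^k+s^k+p^k=Gy^{k-1}-\nabla F(y^{k-1}).
$$

Since $p^k+c(D-W)y^k=B^Tu^{k+1}$, the iteration reads

$$
\begin{aligned}
Gy^k+s^k+B^Tu^{k+1}&=Gy^{k-1}-\nabla F(y^{k-1}),\\
u^{k+1}-\tfrac c2By^k&=u^k .
\end{aligned}\tag{3}
$$

### B. Proposed Analysis

The new iterates in (3) are coupled through $B^T$ in one line and through $-B$ in the other. The coupling therefore cancels if we square the two lines, with weights $G^{-1}$ and $2/c$, and add them. This leads to the following theorem.

**Theorem 1** ([1, Theorem 1]). *Let Assumptions 1, 2(a) and 3 hold, and let*

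$$
\tau_i\triangleq\beta_i+c\lambda_{\min}(D+W)>\frac{L_i^2}{\sigma_i^2}\lambda_{\max}(A_i^TA_i)\qquad\text{for all } i. \tag{4}
$$

*(a) The sequence $(y^k,u^{k+1})$ converges to a KKT pair $(y^\star,u^\star)$. In particular, all agents converge to the same minimizer of (P1).*

*(b) Suppose also that every $g_i$ is zero and every $A_i$ has full column rank. Take any $\rho_i\in(0,2\sigma_i^2)$ and put*

$$
M\triangleq\mathrm{blkdiag}\{(\sigma_i^2-\rho_i/2)A_i^TA_i\}\succ0. \tag{5}
$$

*Then there are $\alpha\in(0,1)$ and $\delta>0$ such that*

$$
U_k\triangleq\|y^k-y^\star\|^2_{\frac12G+\alpha M}+\tfrac1c\|u^{k+1}-u^\star\|^2
$$

*satisfies $U_k\le U_{k-1}/(1+\delta)$ for all $k\ge1$.*

Appendix A contains the proof. Optimal multipliers are not unique, so $u^\star$ in (b) must be the limit found in (a). For $u^0=0$ it is the optimal multiplier in the range of $B$, which is the one used in [1].

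**Remark 1.** The following steps of earlier proofs are no longer needed.

- In [1], the gradient error is split by Young's inequality with parameters $\rho_i$. The multiplier error is then recovered through a second parametrized inequality, and three matrix inequalities must be met together. Here nothing is split, and the multiplier error is already one of the terms of the decrease.
- The route through [5]–[7] uses averagedness of two operators, a composition rule and the Krasnosel'skiĭ–Mann theorem, and gives only (a). Here the decrease bounds the KKT residuals directly.
- In [8], [9], the primal line is squared in the Euclidean norm with the old multiplier. One recursion must then be substituted into the cross term of the other, and a consensus term of unfavorable sign must be absorbed. In [8, Theorem 1], this costs an upper bound on the dual step that (4) does not impose. With the new multiplier and the weight $G^{-1}$, there is no substitution and that term has the favorable sign. Unequal step sizes and private $g_i$ need no extra work.

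## IV. Distributed Dual Consensus ADMM

### A. Review of IDC-ADMM

Each agent now keeps a copy $\nu_i$ of the multiplier of (P2), and $B$ acts on these copies. Let $E\triangleq\mathrm{blkdiag}\{E_i\}$, let $\bar q$ stack $N$ copies of $q/N$, and put

$$
Q\triangleq D+W,\qquad P\triangleq D_\beta-\tfrac1{2c}E^TD^{-1}E .
$$

The method starts from any $x^0,\nu^0$, with $B^Tu^0=0$. It sets $u^k=u^{k-1}+\frac c2B\nu^{k-1}$ and

$$
x_i^k=\mathrm{prox}_{g_i}^{\beta_i}\Big[x_i^{k-1}-\tfrac1{\beta_i}\big(A_i^T\nabla f_i(A_ix_i^{k-1})+E_i^Th_i^k(x^{k-1})\big)\Big],\qquad \nu^k=h^k(x^k),
$$

where $h^k(x)\triangleq\frac1{2c}D^{-1}(cQ\nu^{k-1}-B^Tu^k+Ex-\bar q)$.

We have $h^k(x^{k-1})=\nu^k-\frac1{2c}D^{-1}E(x^k-x^{k-1})$ and $2D=Q+\frac12B^TB$. Hence, for some $s^k\in\partial g(x^k)$,

$$
\begin{aligned}
Px^k+s^k+E^T\nu^k&=Px^{k-1}-\nabla F(x^{k-1}),\\
cQ\nu^k+B^Tu^{k+1}-Ex^k+\bar q&=cQ\nu^{k-1},\\
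u^{k+1}-\tfrac c2B\nu^k&=u^k .
\end{aligned}\tag{6}
$$

### B. Proposed Analysis

We call $(x^\star,\nu^\star,u^\star)$ a KKT triple if

$$
-\nabla F(x^\star)-E^T\nu^\star\in\partial g(x^\star),\qquad B^Tu^\star=Ex^\star-\bar q,\qquad B\nu^\star=0. \tag{7}
$$

By Assumption 1, the range of $B^T$ consists of the stacks whose blocks sum to zero. The middle equation is therefore solvable for $u^\star$ exactly when $\sum_iE_ix_i^\star=q$. So (7) expresses the Lagrange conditions of (P2), and a triple exists under Assumption 2(b). Its components give a solution of (P2), $N$ copies of a dual solution, and an optimal multiplier for the consensus form of the dual problem.

**Theorem 2** ([1, Theorem 3]). *Let Assumptions 1, 2(b) and 3 hold, and let*

$$
\beta_i>\lambda_{\max}\Big(\frac{L_i^2}{\sigma_i^2}A_i^TA_i+\frac1{2c|\mathcal N_i|}E_i^TE_i\Big)\qquad\text{for all } i. \tag{8}
$$

*(a) The sequence $(x^k,\nu^k,u^{k+1})$ converges to a KKT triple $(x^\star,\nu^\star,u^\star)$.*

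*(b) Suppose also that every $g_i$ is zero, every $A_i$ has full column rank and every $E_i$ has full row rank. With $M$ as in (5), there are $\alpha\in(0,1)$ and $\delta>0$ such that*

$$
U_k\triangleq\|x^k-x^\star\|^2_{\frac12P+\alpha M}+\tfrac c2\|\nu^k-\nu^\star\|_Q^2+\tfrac1c\|u^{k+1}-u^\star\|^2
$$

*satisfies $U_k\le U_{k-1}/(1+\delta)$ for all $k\ge1$.*

Appendix B contains the proof. It does not invert $Q$, which is singular for bipartite graphs.

## V. Conclusions

Once the updates of IC-ADMM and IDC-ADMM are written as (3) and (6), squaring and adding shows that a squared distance to any KKT point decreases by an amount that controls the KKT residuals. The residuals must vanish, which gives convergence. Under the hypotheses for linear convergence, the decrease also dominates the squared distance itself, which gives the rate.

## Appendix A: Proof of Theorem 1

Fix any KKT pair $(y^\star,u^\star)$ and let $s^\star\triangleq-\nabla F(y^\star)-B^Tu^\star\in\partial g(y^\star)$. Put

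$$
e^k\triangleq y^k-y^\star,\quad w^k\triangleq u^{k+1}-u^\star,\quad d^k\triangleq\nabla F(y^k)-\nabla F(y^\star),\quad r^k\triangleq s^k-s^\star+B^Tw^k .
$$

For $k\ge1$, (3) becomes

$$
Ge^k+r^k=Ge^{k-1}-d^{k-1},\qquad w^k-\tfrac c2Be^k=w^{k-1}. \tag{A.1}
$$

We have $G\succeq\mathrm{diag}\{\tau_i\}\succ0$. The Lipschitz bound, condition (4) and strong convexity therefore give, in that order,

$$
\|d^k\|^2_{G^{-1}}\le\sum_i\frac{L_i^2\lambda_{\max}(A_i^TA_i)}{\tau_i}\|A_ie_i^k\|^2\le\sum_i\sigma_i^2\|A_ie_i^k\|^2\le\langle e^k,d^k\rangle. \tag{A.2}
$$

Square the two equations in (A.1), with weights $G^{-1}$ and $2/c$:

$$
\begin{aligned}
\|e^k\|_G^2+2\langle e^k,r^k\rangle+\|r^k\|_{G^{-1}}^2&=\|e^{k-1}\|_G^2-2\langle e^{k-1},d^{k-1}\rangle+\|d^{k-1}\|_{G^{-1}}^2,\\
\tfrac2c\|w^k\|^2-2\langle e^k,B^Tw^k\rangle+\tfrac c2\|Be^k\|^2&=\tfrac2c\|w^{k-1}\|^2 .
\end{aligned}
$$

The cross terms on the left sum to $2\langle e^k,s^k-s^\star\rangle$, which is nonnegative because $g$ is convex. Adding the two lines and applying (A.2) at $k-1$ yields

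$$
\boxed{\,V_k+R_k\le V_{k-1}\,} \tag{A.3}
$$

where

$$
V_k\triangleq\|e^k\|_G^2+\tfrac2c\|w^k\|^2,\qquad
R_k\triangleq\langle e^{k-1},d^{k-1}\rangle+\|r^k\|_{G^{-1}}^2+\tfrac c2\|Be^k\|^2 .
$$

All three terms of $R_k$ are nonnegative.

**Proof of Theorem 1(a):** By (A.3), the iterates are bounded and $R_k\to0$. With (A.2), this gives $d^k\to0$, $r^k\to0$ and $Be^k\to0$. Hence

$$
\nabla F(y^k)+s^k+B^Tu^{k+1}=d^k+r^k\to0,\qquad By^k\to0 .
$$

Since $\nabla F$ is continuous and $\partial g$ has a closed graph, every limit point of $(y^k,u^{k+1})$ satisfies (1). Take one such limit point as the pair $(y^\star,u^\star)$ in (A.3). Then $V_k$ is nonincreasing and tends to zero along a subsequence, so $V_k\to0$. ∎

**Proof of Theorem 1(b):** Let $(y^\star,u^\star)$ be the limit from (a). We show that $e^k$ and $w^k$ are $O(\sqrt{R_k})$, with constants valid for all $k\ge1$.

The vectors $r^k$, $d^{k-1}$ and $e^{k-1}$ are $O(\sqrt{R_k})$, by the definition of $R_k$, (A.2) and the injectivity of the $A_i$. By the first equation of (A.1), so is $e^k$.

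The vector $w^k=-\frac c2\sum_{j>k}By^j$ lies in the range of $B$, where $B^T$ is injective. Since $g=0$, we have $B^Tw^k=r^k$. Thus $w^k$ is $O(\sqrt{R_k})$ as well.

Consequently, some $\delta\in(0,1]$ satisfies $\delta(V_k+\|e^k\|_M^2)\le R_k$ for all $k\ge1$. Take $\alpha=\delta/4$, so that $2U_k=V_k+\frac\delta2\|e^k\|_M^2$. Then

$$
2(1+\delta)U_k\le V_k+\delta\big(V_k+\|e^k\|_M^2\big)\le V_k+R_k\le V_{k-1}\le2U_{k-1}. \tag{A.4}
$$

This is the claimed contraction. ∎

The next two remarks are not needed for the theorems.

**Remark 2.** An explicit rate can be read from (A.3). In the setting of (b), let $\theta\triangleq\min_i\sigma_i^2\lambda_{\min}(A_i^TA_i)/\lambda_{\max}(G)$, and let $\eta$ be the smallest positive eigenvalue of $\frac c2BG^{-1}B^T$. Then

$$
R_k\ge\theta\|e^{k-1}\|_G^2+\tfrac{2\eta}c\|w^k\|^2 .
$$

So $\|e^k\|_G^2+\frac{2(1+\eta)}c\|w^k\|^2$ contracts at each step by the factor $\max\{1-\theta,\,1/(1+\eta)\}$.

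**Remark 3.** Part (b) remains true without the rank condition, with $M\succeq0$. (See [11], [14] for related results.) Only the bound on $e^k$ used that condition.

Let $\Lambda e\triangleq(A_1e_1,\dots,A_Ne_N,Be)$. The vectors $A_ie_i^{k-1}$, $e^k-e^{k-1}$ and $Be^k$ are $O(\sqrt{R_k})$, and hence so is $\Lambda e^k$. By (3) with $g=0$, every increment $y^j-y^{j-1}$ lies in the subspace $G^{-1}\mathrm{range}(\Lambda^T)$, so $e^k$ does too. The map $\Lambda$ is injective on this subspace, because $Ge=\Lambda^Tz$ implies $\|e\|_G^2=\langle\Lambda e,z\rangle$. Thus $e^k=O(\sqrt{R_k})$, and (A.4) follows as before.

## Appendix B: Proof of Theorem 2

Fix any KKT triple and let $s^\star\triangleq-\nabla F(x^\star)-E^T\nu^\star\in\partial g(x^\star)$. Put

$$
e^k\triangleq x^k-x^\star,\qquad n^k\triangleq\nu^k-\nu^\star,\qquad w^k\triangleq u^{k+1}-u^\star,
$$

$$
d^k\triangleq\nabla F(x^k)-\nabla F(x^\star),\qquad r^k\triangleq s^k-s^\star+E^Tn^k,\qquad t^k\triangleq B^Tw^k-Ee^k .
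$$

Then (6) becomes

$$
Pe^k+r^k=Pe^{k-1}-d^{k-1},\qquad t^k=cQ(n^{k-1}-n^k),\qquad w^k-\tfrac c2Bn^k=w^{k-1}. \tag{B.1}
$$

By (8), the diagonal blocks of $P$ satisfy $P_i\succ(L_i^2/\sigma_i^2)A_i^TA_i$. Hence $\|P_i^{-1/2}A_i^T\|=\|A_iP_i^{-1/2}\|\le\sigma_i/L_i$, and

$$
\|d^k\|_{P^{-1}}^2\le\sum_i\sigma_i^2\|A_ie_i^k\|^2\le\langle e^k,d^k\rangle. \tag{B.2}
$$

Square the first and third equations of (B.1) with weights $P^{-1}$ and $2/c$. The second equation gives the remaining square,

$$
c\|n^k\|_Q^2+2\langle n^k,t^k\rangle+c\|n^k-n^{k-1}\|_Q^2=c\|n^{k-1}\|_Q^2 .
$$

The three cross terms on the left sum to

$$
2\langle e^k,r^k\rangle+2\langle n^k,t^k\rangle-2\langle n^k,B^Tw^k\rangle=2\langle e^k,s^k-s^\star\rangle\ge0 .
$$

Adding and applying (B.2), we obtain (A.3) again, now with

$$
\begin{aligned}
V_k&\triangleq\|e^k\|_P^2+c\|n^k\|_Q^2+\tfrac2c\|w^k\|^2,\\
R_k&\triangleq\langle e^{k-1},d^{k-1}\rangle+\|r^k\|_{P^{-1}}^2+c\|n^k-n^{k-1}\|_Q^2+\tfrac c2\|Bn^k\|^2 .
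\end{aligned}
$$

By (B.1), $\|t^k\|^2\le c\lambda_{\max}(Q)R_k$. Since $Q+\frac12B^TB=2D\succeq2I$, we also have

$$
2c\|n^k\|^2\le V_k+R_k\le V_{k-1}. \tag{B.3}
$$

**Proof of Theorem 2(a):** By (B.3), the iterates are bounded and $R_k\to0$. Hence the three residuals

$$
\nabla F(x^k)+s^k+E^T\nu^k=d^k+r^k,\qquad B^Tu^{k+1}-Ex^k+\bar q=t^k,\qquad B\nu^k=Bn^k
$$

tend to zero, and every limit point satisfies (7). Take one limit point as the reference triple. Then $V_k$ is nonincreasing and tends to zero along a subsequence, so $V_k\to0$. This gives $e^k\to0$ and $w^k\to0$, and (B.3) gives $n^k\to0$. ∎

**Proof of Theorem 2(b):** Take the limit as the reference triple. By (B.2) and the injectivity of the $A_i$, the vectors $r^k$, $d^{k-1}$ and $e^{k-1}$ are $O(\sqrt{R_k})$. By (B.1), so is $e^k$.

The same bound holds for $n^k$, because $E^Tn^k=r^k$ and $E^T$ is injective. It holds for $w^k$, because $B^Tw^k=t^k+Ee^k$ and $w^k=-\frac c2\sum_{j>k}B\nu^j$ lies in the range of $B$.

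Therefore some $\delta\in(0,1]$ satisfies $\delta(V_k+\|e^k\|_M^2)\le R_k$ for all $k\ge1$, and (A.4) holds with $\alpha=\delta/4$. ∎
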